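# Tight Dimension-Free Complexity of Dual Dynamic Programming under Quadratic Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known dimension-free complexity bounds for dual dynamic programming (DDP) are doubly exponential in the number $T$ of stages. We determine the worst-case complexity of classical multi-cut DDP for two classes of convex problems whose stages interact through a quadratic term. The first class has bounded states, linear dynamics of norm at most $a$, a quadratic control cost, and Lipschitz convex state costs. For $1/2\le a\le 2$ and small tolerances $\varepsilon\le 1/T$, we find the logarithm of the worst-case iteration count up to an absolute constant factor. For lossless dynamics ($a=1$), the count is $\exp\Theta\big(\log(1/\varepsilon)+\sqrt{T\log(1/\varepsilon)}\big)$. The second class consists of the penalized problems through which Barros, Guigues, Liang and Monteiro handle linear coupling constraints. For fixed $T$ and bounded data, we reduce their bound $O(\varepsilon^{-4(2^{T-1}-1)}\log(1/\varepsilon))$ to $O(\varepsilon^{-2(T-1)}\log(1/\varepsilon))$ and show that the new bound is attained. The lower bounds use instances whose dimension is comparable to the iteration count.

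**Keywords:** convex optimization, dual dynamic programming, iteration complexity, lower bounds.

## 1 Introduction

Consider the multistage problem

$$
E^\star:=\min\Big\{\sum_{t=1}^T E_t(x_t):\ A_tx_t+B_tx_{t-1}=b_t,\ \ x_t\in X_t,\ \ t=1,\dots,T\Big\},\tag{1}
$$

where $T\ge2$, the point $x_0$ is given, each $E_t$ is a finite convex function, and each $X_t\subset\mathbb R^{n_t}$ is convex and compact with diameter $D_t$. An $\varepsilon$-solution of (1) is a point of $X_1\times\dots\times X_T$ with cost at most $E^\star+\varepsilon$ and constraint residual of norm at most $\varepsilon$. We also consider the problem without coupling constraints

$$
\min\Big\{G(x):=\sum_{t=1}^T F_t(x_t,x_{t-1}):\ x\in X_1\times\dots\times X_T\Big\},\tag{2}
$$

where each $F_t$ is finite and jointly convex.

Dual dynamic programming (DDP) solves such problems one stage at a time, replacing each cost-to-go function by a maximum of affine cuts. It is the deterministic form of nested decomposition [3] and of SDDP [10]. Lan [6] and Zhang and Sun [13] proved iteration bounds that are polynomial in $T$ for fixed state dimension, and Leclère [7] did the same for SDDP with random sampling. All of these bounds are exponential in the dimension, as are the lower bounds in [13].

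Barros, Guigues, Liang and Monteiro [1] removed the dimension. If $F_t$ is $\mu$-strongly convex in $x_t$ and $M$-Lipschitz in $x_{t-1}$, they bound the number of iterations for (2) by

$$
O\Big(\big(M^2T/(\mu\varepsilon)\big)^{2^{T-1}-1}\log(1/\varepsilon)\Big).\tag{3}
$$

By adding a quadratic penalty and a small perturbation, they obtain for (1) the bound

$$
O\Big(\big(T^2D^4/\varepsilon^4\big)^{2^{T-1}-1}\log(1/\varepsilon)\Big),\qquad D:=\max_tD_t.\tag{4}
$$

Barros and Guigues [2] extend this analysis to a variant of SDDP, and the exponent $2^{T-1}-1$ appears there too.

These results leave open how the dimension-free complexity of DDP really depends on the horizon. We answer this question when the stages are coupled quadratically. We do not modify the method: it uses no regularization and no averaging. The paper makes three contributions.

**A rate whose exponent does not depend on the horizon.** Suppose that

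$$
F_t(x_t,x_{t-1})=\tfrac12\|x_t-H_tx_{t-1}\|^2+f_t(x_t)+q_{t-1}(x_{t-1}),\qquad\|H_t\|\le a,\tag{5}
$$

where $f_t$ and $q_t$ are convex and Lipschitz, but possibly nonsmooth. This models the dynamics $x_t=H_tx_{t-1}+v_t$ with control cost $\frac12\|v_t\|^2$. The choice $H_t=I$ describes lossless storage. Theorem 2.1 shows, in particular, that the exponent $2^{T-1}-1$ of $1/\varepsilon$ in (3) can be replaced by $4$, with a prefactor at most singly exponential in $T$.

**The worst case as a function of horizon, accuracy and gain.** Let $K^\star(T,a,\varepsilon)$ be the worst-case iteration count for (5) over all dimensions, with states in the unit ball and 1-Lipschitz $f_t,q_t$. Put $\Lambda:=\log(1/\varepsilon)$ and

$$
\Phi:=\begin{cases}\Lambda+\min\Big\{\sqrt{T\Lambda},\ \Lambda/\sqrt{\log(1/a)}\Big\},&1/2\le a<1,\\[1mm]
\Lambda+\sqrt{T\Lambda}+T\sqrt{\log a},&1\le a\le2.\end{cases}\tag{6}
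$$

Theorem 2.2 states that $\log K^\star$ is within absolute constant factors of $\Phi$ for all small $\varepsilon\le1/T$. For instance, with $a=1$ and $\varepsilon=1/T$, the worst case is $\exp\Theta(\sqrt{T\log T})$ iterations. DDP on lossless problems is therefore subexponential in the horizon, but not polynomial.

**The exact exponent of the penalty method.** Theorem 2.3 shows that, for fixed $T$ and bounded data, multi-cut DDP on the reformulation of [1] needs $\Theta(\varepsilon^{-2(T-1)}\log(1/\varepsilon))$ iterations in the worst case. For ten stages, the exponent in (4) drops from 2044 to 18.

Our upper bounds require that all cuts be kept. They do not cover the two-cut method or the general couplings allowed in (3). Our lower bounds concern DDP itself, not all algorithms for these problems.

The analysis in [1] compares consecutive iterates. The proof of Theorem 2.1 compares every iterate with all later ones, weighted by the coefficients of a fractional difference. This weighting is a one-sided multiplier of the kind introduced by Zames and Falb [12], and the secant factor it produces resembles the secant condition for cascades [11].

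The lower bound in Theorem 2.2 uses the fact that many small projections can rotate a vector with little loss of length. This device is familiar from counterexamples on products of projections [4, 5]. Revealing one coordinate per iteration goes back to [9]. The one-stage estimate behind Theorem 2.3(a) is the usual cut aggregation argument for bundle methods; see [8].

Section 2 describes the method and states the theorems. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists open questions.

### 1.1 Basic definitions and notation

Vector norms are Euclidean, matrix norms are spectral, and $\log$ is the natural logarithm. Coordinates are numbered from $0$. The $j$th coordinate of $u$ is $u(j)$, and $e_j$ is the $j$th unit vector. A *linearization* of a convex function $V$ at $z$ is a function $V(z)+\langle s,\cdot-z\rangle$ with $s\in\partial V(z)$. Since $\tan y\le4y/\pi$ on $[0,\pi/4]$, integration gives

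$$
\log\sec y\le2y^2/\pi,\qquad0\le y\le\pi/4.\tag{7}
$$

## 2 DDP for a class of quadratically coupled problems

Subsection 2.1 gives the assumptions on (2). Subsection 2.2 states the method and its complexity under these assumptions. Subsection 2.3 treats problem (1).

### 2.1 Problem formulation

For given $a\ge0$ and $M\ge1$, we impose the following conditions for $t=1,\dots,T$:

- **A0.** $x_0=0$, and $X_t$ is a nonempty convex compact subset of the unit ball of $\mathbb R^{n_t}$.
- **A1.** $F_t$ has the form (5), with $\|H_t\|\le a$.
- **A2.** $f_t$ and $q_{t-1}$ are convex and $M$-Lipschitz on the whole space, and $q_0=0$.

Other radii, another common weight on the quadratic terms, and offsets in the dynamics reduce to this setting by translation and scaling. Only $M$ and the tolerance change. Problems satisfying A0–A2 meet the assumptions of (3), with $\mu=1$ and Lipschitz constant

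$$
\bar M:=M+a(a+1).
$$

The cost-to-go functions are defined on the whole space by $\mathcal Q_T\equiv0$ and

$$
\mathcal Q_{t-1}(z):=\min_{u\in X_t}F_t(u,z)+\mathcal Q_t(u).
$$

The optimal value of (2) is $\mathcal Q_0(x_0)$.

### 2.2 DDP with $T$ stages

At iteration $k$, the method holds a model $\Gamma_t^k$ of $\mathcal Q_t$, with $\Gamma_T^k\equiv0$. We write

$$
\mathcal V_{t-1}^k(z):=\min_{u\in X_t}F_t(u,z)+\Gamma_t^k(u).\tag{8}
$$

---

**DDP**

**Inputs:** $\varepsilon>0$ and $x^0\in X_1\times\dots\times X_T$. Set $k=1$.

**Step 1 (backward pass).** For $t=T-1,\dots,1$, compute a linearization $\ell_t^k$ of $\mathcal V_t^k$ at $x_t^{k-1}$, and set $\Gamma_t^k=\max_{1\le j\le k}\ell_t^j$.

**Step 2 (forward pass).** Set $x_0^k=x_0$. For $t=1,\dots,T$, let $x_t^k$ solve (8) with $z=x_{t-1}^k$.

**Step 3 (stopping test).** Set $m^k=\mathcal V_0^k(x_0)$ and $p^k=\min_{0\le j\le k}G(x^j)-m^k$. If $p^k\le\varepsilon$, return the best of $x^0,\dots,x^k$. Otherwise increase $k$ by one and go to Step 1.

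---

This is the multi-cut instance of the framework in [1], with the same iteration counter. In the analysis, we define all sequences for every $k$ by ignoring the stopping test.

**Theorem 2.1.** *Under A0–A2, for every $\alpha\in(0,1/2]$ and every $K\ge2$,*

$$
p^K\le\frac{18\,\bar M^{3/2}\,T^2}{\sqrt\alpha}\,\max\Big\{1,\ a\sec\frac{\pi\alpha}{2}\Big\}^{T}K^{-\alpha/2}.\tag{9}
$$

The method does not use $\alpha$, so we may optimize over it. The choice $\alpha=1/2$ gives $O(\bar M^6T^8\max\{1,\sqrt2a\}^{4T}\varepsilon^{-4})$ iterations. If $a<1$, the choice $\alpha=\min\{\frac12,\frac2\pi\arccos a\}$ gives a bound that is polynomial in $T$, $\bar M$ and $1/\varepsilon$, with degree $O((1-a)^{-1/2})$.

The next theorem shows that optimizing (9) gives the right order in the exponent. Here $K^\star(T,a,\varepsilon)$ is the supremum of the stopping iteration over all instances of A0–A2 with $M=1$, in all dimensions, and over all starting points and choices of subgradients.

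**Theorem 2.2.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $T\ge2$, $a\in[1/2,2]$ and $0<\varepsilon\le\min\{\varepsilon_0,1/T\}$,*

$$
e^{c\Phi}\le K^\star(T,a,\varepsilon)\le e^{C\Phi},
$$

*with $\Phi$ as in (6). The lower bound needs only $\varepsilon\le\varepsilon_0$. It holds on instances where $H_t$ is a fixed multiple of the identity, $f_t=0$, $q_t$ is piecewise affine, and no ties between subgradients occur in the iterations counted.*

### 2.3 Complexity of DDP applied to problem (1)

Let $p^\star$ be an optimal multiplier for the equality constraints of (1), and let $\rho\ge(4\|p^\star\|+8)/\varepsilon$. The *penalty method* of [1] runs DDP with tolerance $\varepsilon/2$ on (2), with

$$
F_t(u,z)=E_t(u)+\frac\rho2\|A_tu+B_tz-b_t\|^2+\frac{\varepsilon}{2TD_t^2}\|u-x_t^0\|^2.\tag{10}
$$

We use one result from [1, proof of Theorem 2.4 and Lemma A.3]: for such $\rho$, every $\varepsilon/2$-optimal point of this problem is an $\varepsilon$-solution of (1).

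**Theorem 2.3.** *Let $\varepsilon\in(0,1)$ and $\beta\ge\max_t\|B_t\|$, and put $\kappa:=\max\{1,\rho\beta^2TD^2/\varepsilon\}$.*

*(a) The penalty method with multi-cut DDP returns an $\varepsilon$-solution of (1) within*

$$
(4\kappa)^{T-1}(1+\log\kappa)+2
$$

*iterations.*

*(b) For every $T\ge2$ and $\rho\ge8/\varepsilon$, there are an instance of (1) and a starting point, with linear costs, $p^\star=0$, $\|A_t\|\le1$, $\beta=2$ and $D=\sqrt2$, on which the method needs at least*

$$
2(\kappa/16)^{T-1}\log(1/\varepsilon)
$$

*iterations. This lower bound also holds for the two-cut method of [1].*

For $\rho=\Theta(1/\varepsilon)$ and $\beta,D$ of constant order, we have $\kappa=\Theta(T/\varepsilon^2)$. For fixed $T$, the two bounds then have the same order in $\varepsilon$, including the logarithm.

## 3 Complexity analysis of DDP

We begin with two standard facts that hold for both (5) and (10). A stochastic version of the second is [7, Lemma 3.2]. Define the residuals

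$$
r_t^k:=\mathcal V_t^k(x_t^k)-\Gamma_t^k(x_t^k),\qquad t=1,\dots,T-1.
$$

**Lemma 3.1.** *For every $k\ge1$:*

*(a) $\Gamma_t^k\le\mathcal V_t^k\le\mathcal V_t^{k+1}\le\mathcal Q_t$ on $\mathbb R^{n_t}$ for $1\le t<T$, and $m^k\le m^{k+1}\le\mathcal Q_0(x_0)$.*

*(b) $G(x^k)-m^k=\sum_{t=1}^{T-1}r_t^k$, and each $r_t^k$ is nonnegative.*

*Proof.* The models increase with $k$, so the functions $\mathcal V_t^k$ do too. Hence $\ell_t^j\le\mathcal V_t^j\le\mathcal V_t^k$ for $j\le k$. The comparison with $\mathcal Q_t$ follows by backward induction on $t$. For (b), sum the identities $F_t(x_t^k,x_{t-1}^k)=\mathcal V_{t-1}^k(x_{t-1}^k)-\Gamma_t^k(x_t^k)$ over $t$, and use (a). ∎

### 3.1 Linear dynamics with quadratic control cost

Assume A0–A2, and define

$$
\lambda_t^k:=H_tx_{t-1}^k-x_t^k,\qquad v_t^k:=f_t(x_t^k)+\Gamma_t^k(x_t^k).
$$

**Lemma 3.2.** *For $1\le t<T$:*

*(a) $r_t^{k+1}\le2\bar M\|x_t^{k+1}-x_t^k\|$ for all $k\ge0$.*

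*(b) The numbers $v_t^k$, $k\ge1$, lie in an interval of length $4\bar MT$.*

*(c) $\langle\lambda_t^j,x_t^j-x_t^k\rangle\ge v_t^j-v_t^k$ whenever $1\le j\le k$.*

*Proof.* (a) By Lemma A.1, the function $\mathcal V_t^k-q_t$ has gradient $H_{t+1}^\top(H_{t+1}z-\hat u)$ at $z$, for some $\hat u\in X_{t+1}$. Thus all subgradients of $\mathcal V_t^k$ at points of $X_t$ have norm at most $\bar M$. It follows that

$$
\mathcal V_t^{k+1}(u)-\ell_t^{k+1}(u)\le2\bar M\|u-x_t^k\|,\qquad u\in X_t.\tag{11}
$$

Take $u=x_t^{k+1}$.

(b) We have $\mathcal Q_t-\mathcal V_t^1\le\max_{X_{t+1}}(\mathcal Q_{t+1}-\Gamma_{t+1}^1)$. By (11), $\mathcal V_t^1-\Gamma_t^1\le4\bar M$ on $X_t$. Backward induction gives

$$
0\le\Gamma_t^k-\Gamma_t^1\le\mathcal Q_t-\Gamma_t^1\le4\bar M(T-t)\quad\text{on }X_t.
$$

The function $f_t+\Gamma_t^1$ varies by at most $4\bar M$ on $X_t$, and (b) follows.

(c) By optimality of $x_t^j$, the vector $\lambda_t^j$ is a subgradient at $x_t^j$ of the restriction of $f_t+\Gamma_t^j$ to $X_t$. Since $\Gamma_t^k\ge\Gamma_t^j$,

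$$
v_t^k\ge(f_t+\Gamma_t^j)(x_t^k)\ge v_t^j+\langle\lambda_t^j,x_t^k-x_t^j\rangle.\qquad∎
$$

Part (c) holds at every lag $k-j$, but only forward in time. We therefore need a one-sided weighting of the lags that is nearly symmetric as a bilinear form.

Fix $\alpha\in(0,1/2]$ and define $w_h$ by

$$
(1-\zeta)^\alpha=1-\sum_{h\ge1}w_h\zeta^h,\qquad|\zeta|\le1.
$$

Then $w_h>0$, $w_1=\alpha$ and $\sum_hw_h=1$. For finitely supported sequences of vectors indexed by $\mathbb Z$, put

$$
\mathcal B(y,x):=\sum_{h\ge1}w_h\sum_{j\in\mathbb Z}\langle y^j,x^j-x^{j+h}\rangle .
$$

Expanding the squares shows that

$$
|x|_\alpha^2:=\mathcal B(x,x)=\frac12\sum_{h\ge1}w_h\sum_{j\in\mathbb Z}\|x^j-x^{j+h}\|^2.\tag{12}
$$

**Lemma 3.3.** *The following statements hold:*

*(a) $\sum_j\|x^{j+1}-x^j\|^2\le(2/\alpha)|x|_\alpha^2$, and $|Hx|_\alpha\le\|H\|\,|x|_\alpha$ for every matrix $H$ applied termwise.*

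*(b) $\mathcal B(y,x)\le\sec(\pi\alpha/2)\,|y|_\alpha|x|_\alpha$.*

*(c) $\sum_hw_h\min\{h,K\}\le2K^{1-\alpha}$ for every integer $K\ge1$.*

*Proof.* Part (a) follows from (12).

For (b), let $\hat x(\omega)=\sum_jx^je^{-\mathrm ij\omega}$ and $\psi(\omega)=(1-e^{\mathrm i\omega})^\alpha$. Parseval's identity gives

$$
\mathcal B(y,x)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi\,\hat y^*\hat x\,d\omega,\qquad|x|_\alpha^2=\frac1{2\pi}\int_{-\pi}^{\pi}(\operatorname{Re}\psi)\,\|\hat x\|^2d\omega.
$$

The number $1-e^{\mathrm i\omega}$ has nonnegative real part, so $|\arg\psi|\le\pi\alpha/2$. Hence $|\psi|\le\sec(\pi\alpha/2)\operatorname{Re}\psi$, and the Cauchy–Schwarz inequality gives (b).

For (c), the tail $\sum_{h>i}w_h$ is the coefficient of $\zeta^i$ in $(1-\zeta)^{\alpha-1}$. It equals $\prod_{l=1}^i(1-\alpha/l)\le(i+1)^{-\alpha}$. The sum in (c) is the sum of these tails for $i=0,\dots,K-1$, so it is at most $K^{1-\alpha}/(1-\alpha)$. ∎

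Fix $K\ge2$. Let $\mathbf x_t$ and $\boldsymbol\lambda_t$ be the sequences $(x_t^k)_{k=1}^K$ and $(\lambda_t^k)_{k=1}^K$, extended by zero. The next lemma limits how much one stage can amplify the oscillation of the trial points.

**Lemma 3.4.** *Let $\hat a:=\max\{1,a\sec(\pi\alpha/2)\}$. For $1\le t<T$,*

$$
|\mathbf x_t|_\alpha^2\le\hat a^2|\mathbf x_{t-1}|_\alpha^2+20\bar MTK^{1-\alpha}.
$$

*Proof.* By Lemma 3.2(b), we can subtract a constant from $v_t^1,\dots,v_t^K$ to obtain numbers $v^1,\dots,v^K\in[0,4\bar MT]$. Set $v^j=0$ for $j>K$.

Fix $h\ge1$ and $1\le j\le K$, and consider the $(h,j)$ inner product in $\mathcal B(\boldsymbol\lambda_t,\mathbf x_t)$. If $j+h\le K$, it is at least $v^j-v^{j+h}$ by Lemma 3.2(c). If $j+h>K$, it equals

$$
\langle\lambda_t^j,x_t^j\rangle\ge-(a+1)\ge v^j-v^{j+h}-5\bar MT.
$$

The second case occurs for $\min\{h,K\}$ values of $j$. Also $\sum_{j=1}^K(v^j-v^{j+h})\ge0$. Lemma 3.3(c) therefore gives

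$$
\mathcal B(\boldsymbol\lambda_t,\mathbf x_t)\ge-10\bar MTK^{1-\alpha}.
$$

Since $\boldsymbol\lambda_t=H_t\mathbf x_{t-1}-\mathbf x_t$, parts (a) and (b) of Lemma 3.3 yield

$$
|\mathbf x_t|_\alpha^2\le\hat a\,|\mathbf x_{t-1}|_\alpha|\mathbf x_t|_\alpha+10\bar MTK^{1-\alpha}.
$$

The product on the right is at most $\frac12\hat a^2|\mathbf x_{t-1}|_\alpha^2+\frac12|\mathbf x_t|_\alpha^2$, and the claim follows. ∎

**Proof of Theorem 2.1.** Since $\mathbf x_0=0$, Lemma 3.4 gives $|\mathbf x_t|_\alpha^2\le20\bar MT^2\hat a^{2T}K^{1-\alpha}$. By Lemma 3.3(a), the Cauchy–Schwarz inequality and $K-1\ge K/2$,

$$
\frac1{K-1}\sum_{k=1}^{K-1}\|x_t^{k+1}-x_t^k\|\le\sqrt{80\bar M/\alpha}\;T\hat a^TK^{-\alpha/2}.
$$

For each $1\le k<K$, Lemmas 3.1 and 3.2(a) give

$$
p^K\le G(x^{k+1})-m^{k+1}\le2\bar M\sum_{t=1}^{T-1}\|x_t^{k+1}-x_t^k\|.
$$

Average over $k$ and use $2\sqrt{80}\le18$. ∎

**Proof of the upper bound in Theorem 2.2.** Here $\bar M\le7$ and $\Lambda\ge\log T$. Define

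$$
s^2=\tfrac12\max\{\Lambda/T,\ |\log a|\},\qquad\alpha=\min\{1/2,s\}.
$$

Then $1/\alpha\le2+1/s$ and $\log(1/\alpha)=O(\Lambda)$. By (7), $\log\sec(\pi\alpha/2)\le2s^2$. Thus (9) gives

$$
\log K^\star=O\Big((2+1/s)\big[\Lambda+T\max\{0,\ \log a+2s^2\}\big]\Big).
$$

If $a<1$, the bracket is at most $2\Lambda$, and $\Lambda+\Lambda/s=O(\Phi)$. If $a\ge1$, the bracket is $O(Ts^2)$. In that case $Ts^2+Ts=O(\Phi)$, because $\log a\le\sqrt{\log a}$. ∎

### 3.2 The penalty method

Let $F_t$ be as in (10), and put $\mu=\varepsilon/(TD^2)$. Then $F_t(\cdot,z)$ is $\mu$-strongly convex, and $F_t(u,\cdot)$ has a $\kappa\mu$-Lipschitz gradient.

**Lemma 3.5.** *For every $k\ge1$, we have $m^{k+1}-m^k\ge(4\kappa)^{-(T-1)}\big(G(x^k)-m^k\big)$.*

*Proof.* Let $I_t=\mathcal V_t^{k+1}(x_t^k)-\mathcal V_t^k(x_t^k)\ge0$, so that $I_0=m^{k+1}-m^k$. By Lemma 3.1(b), it suffices to prove that

$$
I_{t-1}\ge(I_t+r_t^k)/(4\kappa),\qquad1\le t<T.\tag{13}
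$$

Write $x=x_t^k$, $z=x_{t-1}^k$ and $\Delta=I_t+r_t^k=\ell_t^{k+1}(x)-\Gamma_t^k(x)$. Let $s$ be the slope of $\ell_t^{k+1}$. By the optimality conditions for (8), there is a linearization $\bar\ell$ of $\Gamma_t^k$ at $x$, with slope $\bar s$, such that $x$ minimizes $F_t(\cdot,z)+\bar\ell$ over $X_t$.

Lemmas 3.1(a) and A.1 give

$$
\bar\ell(y)\le\mathcal V_t^{k+1}(y)\le\ell_t^{k+1}(y)+\tfrac{\kappa\mu}2\|y-x\|^2,\qquad y\in\mathbb R^{n_t}.
$$

Taking $y=x+(\bar s-s)/(\kappa\mu)$ shows that $\|s-\bar s\|^2\le2\kappa\mu\Delta$.

Let $\theta=1/(2\kappa)$. We have $\Gamma_t^{k+1}\ge\bar\ell+\theta(\ell_t^{k+1}-\bar\ell)$. By strong convexity, every $u\in X_t$ therefore satisfies

$$
F_t(u,z)+\Gamma_t^{k+1}(u)-\mathcal V_{t-1}^k(z)\ge\tfrac\mu2\|u-x\|^2+\theta\Delta+\theta\langle s-\bar s,u-x\rangle\ge(\theta-\kappa\theta^2)\Delta.
$$

The last expression equals $\Delta/(4\kappa)$, which proves (13). ∎

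**Proof of Theorem 2.3(a).** Let $\Pi=(4\kappa)^{T-1}$ and $P^k=\mathcal Q_0(x_0)-m^k$, so that $0\le P^k\le G(x^k)-m^k$. Lemma A.1 gives $r_t^1\le\kappa\mu D^2/2$, and hence $P^1\le\kappa\varepsilon/2$.

By Lemma 3.5, $P^{k+1}\le(1-1/\Pi)P^k$. Thus $P^{k_1+1}\le\varepsilon/2$ for $k_1=\lceil\Pi\log\kappa\rceil$. Summing the inequality of Lemma 3.5 gives

$$
\sum_{k>k_1}\big(G(x^k)-m^k\big)\le\Pi\varepsilon/2.
$$

So one of the first $\lceil\Pi\rceil$ iterations after $k_1$ has $p^k\le\varepsilon/2$. ∎

## 4 Lower bounds for DDP

### 4.1 Linear dynamics with quadratic control cost

We first prescribe the trial points and then construct costs that make DDP follow them. At each stage, part of the state records the iteration number. We call this part a clock.

A clock of height $\delta$ lets the cuts steer a second signal of size nearly $\sqrt\delta$. Small rotations turn that signal into a higher clock. Repeating this process makes the clock high enough that every prescribed trial point is more than $\varepsilon$ from optimal in cost.

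Fix $a\in[1/2,2]$ and $K=2^d$. We work in $\mathbb R^K\times\mathbb R^K$, and $X$ denotes the intersection of the unit ball with the nonnegative orthant.

**Definition 4.1.** A *layer of height $\delta>0$* is a family $x=(x^0,\dots,x^{K-1})$ of nonnegative vectors such that, in one designated factor $\mathbb R^K$, the component of $x^k$ is $\delta e_k$ for all $k$. This component is the *clock*. The layer is *pure* if the other component is zero.

A step from a layer $z$ of height $\delta$ to a layer $x$ of height $\delta'$ is *legal* if, with $\lambda^k=az^k-x^k$,

$$
\langle\lambda^k-\lambda^j,x^k\rangle\ge0\qquad\text{for all }j<k,\tag{14}
$$

$$
\max\{\|z^k\|^2,\|x^k\|^2\}\le2^{-10}\min\{\delta,\delta'\}\qquad\text{for all }k.\tag{15}
$$

**Lemma 4.2.** *Let $x_1,\dots,x_{T-1}$ be layers of heights $\delta_1,\dots,\delta_{T-1}$, joined by legal steps. Suppose that $x_1$ is pure and $\delta_1\le\min\{2^{-10},1/(8K)\}$. Then there is an instance of A0–A2 with $M=1$, $X_t=X$, $H_t=aI$ and $f_t=0$ with the following property. Started at $(x_1^0,\dots,x_{T-1}^0,0)$, DDP generates the points $x_t^k$ for $t<T$ and $k<K$, and*

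$$
G(x^k)-\mathcal Q_0(0)\ge\tfrac14\max_t\delta_t,\qquad0\le k<K.
$$

*Proof.* **The cuts.** Put $x_0^k=0$ and $\lambda_t^k=ax_{t-1}^k-x_t^k$ for $k<K$, and put $\lambda_t^K=0$. Let $\chi_t^j(u)$ be the $j$th coordinate of $u$ in the clock factor of layer $t$. For $1\le k\le K$, define

$$
\ell_t^k(u)=\tfrac12\chi_t^{k-1}(u)+\langle\lambda_t^k,u\rangle+c_t^k,
$$

where $c_1^k=k\delta_1^2$ and $c_t^k=0$ for $t\ge2$. Note that $0\le c_t^k\le\delta_t/8$. Set $\Gamma_t^k=\max_{1\le j\le k}\ell_t^j$ and $\Gamma_T^k=0$.

**These cuts produce the prescribed points.** Let $1\le j<k<K$. The terms $\chi_t^{j-1}$ and $\chi_t^{k-1}$ vanish at $x_t^k$, so

$$
\ell_t^k(x_t^k)-\ell_t^j(x_t^k)=\langle\lambda_t^k-\lambda_t^j,x_t^k\rangle+c_t^k-c_t^j.
$$

For $t\ge2$, this is nonnegative by (14). For $t=1$, it equals $(k-j-1)\delta_1^2\ge0$.

Since $\chi_t^{k-1}\ge0$ on $X$, it follows that $\Gamma_t^k(u)\ge\langle\lambda_t^k,u\rangle+c_t^k$ on $X$, with equality at $x_t^k$. The point $x_t^k$ minimizes $\frac12\|u-ax_{t-1}^k\|^2+\langle\lambda_t^k,u\rangle$ over the whole space, and it lies in $X$ by the norm bound below. It is therefore the unique solution of the forward subproblem with model $\Gamma_t^k$.

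**The costs.** For $1\le t<T$, let $h_t^k$ be the linearization at $x_t^{k-1}$ of the differentiable convex function

$$
W_t^k(z)=\min_{u\in X}\tfrac12\|u-az\|^2+\Gamma_{t+1}^k(u).
$$

Define

$$
q_t=\max_{1\le k\le K}\big(\ell_t^k-h_t^k\big).
$$

Fix $t$ and put $R=2^{-5}\sqrt{\delta_t}$. By (15) and the assumption on $x_1$, all prescribed points at stages $t-1$, $t$ and $t+1$ have norm at most $R$. In particular $\delta_t\le R$, so $R\le2^{-10}$. Moreover $\|\lambda_t^k\|\le3R$, $\Gamma_{t+1}^k(0)=0$, and $\Gamma_{t+1}^k(u)\ge-3R\|u\|$ on $X$.

Let $\hat u$ attain $W_t^k(z)$ at $z=x_t^{k-1}$. Comparing $\hat u$ with $0$ and using strong convexity gives

$$
\|\hat u\|^2\le\langle\hat u,az\rangle-\Gamma_{t+1}^k(\hat u)\le5R\|\hat u\|.
$$

Hence $|W_t^k(z)|\le15R^2$ and $\|\nabla W_t^k(z)\|=a\|az-\hat u\|\le14R$. Each piece of $q_t$ thus has slope at most $\frac12+17R\le1$, so A2 holds.

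For $\|y\|\le R$, these estimates give $|h_t^k(y)|\le43R^2$, and therefore

$$
\big|(\ell_t^k-h_t^k)(y)-\tfrac12\chi_t^{k-1}(y)-c_t^k\big|\le46R^2\le\delta_t/16.\tag{16}
$$

**These costs produce the prescribed cuts.** By (16), at $x_t^{k-1}$ the $k$th piece of $q_t$ is at least $7\delta_t/16$, while every other piece is at most $3\delta_t/16$. So $q_t+W_t^k$ is differentiable at $x_t^{k-1}$, and its linearization there is $\ell_t^k$.

If the model at stage $t+1$ is $\Gamma_{t+1}^k$, then $\mathcal V_t^k=q_t+W_t^k$. Induction on $k$, with backward induction on $t$ within each backward pass, shows that DDP generates the prescribed cuts and points.

Finally, (16) gives $q_t(0)\le3\delta_t/16$. Hence

$$
G(x^k)-G(0)\ge\sum_{t=1}^{T-1}\big(q_t(x_t^k)-q_t(0)\big)\ge\tfrac14\sum_{t=1}^{T-1}\delta_t.\qquad∎
$$

The left side of (14) is a sum over the two factors, so it suffices to check (14) in each factor. It holds when $\delta e_k$ is replaced by $\delta'e_k$ with $0\le\delta'\le a\delta$, since the left side is then $(a\delta-\delta')\delta'$. It also holds when $0$ is replaced by a vector that does not depend on $k$.

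**Lemma 4.3.** *Let $\xi\ge100$ and $d\ge1$, and let $N\ge2$ be an integer with*

$$
N\ge8d/\xi,\qquad dN\log(1/a)\le\xi/16,\qquad a^N\le4.\tag{17}
$$

*Then $dN+1$ legal steps lead from a pure layer of height $e^{-\xi}$ to a pure layer of height $e^{-7\xi/8}$.*

*Proof.* Let $\delta=e^{-\xi}$, $\underline a=\min\{a,1\}$ and $\vartheta=\pi/(2N)$. Define $R$ by $R(\underline a\cos\vartheta)^{dN}=e^{-7\xi/8}$. By (7) and (17),

$$
(\cos\vartheta)^{dN}\ge e^{-2d/N}\ge e^{-\xi/4},\qquad\underline a^{\,dN}\ge e^{-\xi/16}.
$$

Thus $R\le e^{-9\xi/16}$ and $R^2/\delta\le e^{-\xi/8}\le2^{-18}$.

In the factor that holds the initial clock, we multiply by $\underline a$ at each step, except that the last step sets this component to zero. We call the other component the *signal*. It becomes the clock in the last layer.

Write $k$ with $d$ binary digits. Let $[k]_i$ be the number obtained by keeping the $i$ leading digits and setting the others to zero. The first step creates the signal $Re_0=Re_{[k]_0}$. The remaining steps form $d$ blocks of length $N$.

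Block $i$ starts from a signal $\varrho\,e_{[k]_{i-1}}$. After $s<N$ steps of the block, the signal is

$$
y_s^k=\begin{cases}\varrho\,a^se_{[k]_{i-1}},&\text{if digit }i\text{ of }k\text{ is }0,\\[1mm]
\varrho\,(a\cos\vartheta)^s\big(\cos(s\vartheta)\,e_{[k]_{i-1}}+\sin(s\vartheta)\,e_{[k]_i}\big),&\text{if it is }1.\end{cases}
$$

The block ends with $y_N^k=\varrho(\underline a\cos\vartheta)^Ne_{[k]_i}$. After $d$ blocks, the signal is $e^{-7\xi/8}e_k$, as required.

**Condition (14).** Only the steps within a block need checking. Let $\lambda^k=ay_{s-1}^k-y_s^k$, where $1\le s\le N$. We first show that $\langle\lambda^k,y_s^k\rangle\ge0$.

For $s<N$, either $\lambda^k=0$ (digit $0$) or $\lambda^k\perp y_s^k$ (digit $1$). For $s=N$, the coordinate $[k]_i$ of $ay_{N-1}^k$ is at least $\varrho(a\cos\vartheta)^N$, which is at least the same coordinate of $y_N^k$. This proves the inequality.

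Now let $j<k$. There are three cases.

- If $[j]_i=[k]_i$, then $\lambda^j=\lambda^k$.
- If $[j]_{i-1}\ne[k]_{i-1}$, then $\lambda^j$ and $y_s^k$ have disjoint supports.
- Otherwise, since $j<k$, digit $i$ is $0$ for $j$ and $1$ for $k$. For $s<N$, we have $\lambda^j=0$. For $s=N$, the vector $\lambda^j$ is a multiple of $e_{[k]_{i-1}}$ and is orthogonal to $y_N^k$.

In each case (14) holds.

**Condition (15).** After $l$ steps, the layer has height at least $\bar\delta_l:=\delta\underline a^{\,l}$. Since $a^N\le4$ and $\underline a\ge1/2$, the signal has norm at most $8R\underline a^{\,l}$. Every point of the layer therefore has squared norm at most

$$
\bar\delta_l^2+64R^2\underline a^{\,2l}\le\bar\delta_l\big(\delta+64R^2/\delta\big)\le2^{-11}\bar\delta_l.
$$

Since $\bar\delta_{l+1}\le\bar\delta_l\le2\bar\delta_{l+1}$, condition (15) follows. ∎

**Lemma 4.4.** *Let $U\ge100$ and $12d\sqrt{|\log a|}\le U$. Then at most $70d^2/U$ legal steps lead from a pure layer of height at most $\min\{2^{-10},1/(8K)\}$ to a pure layer of height $e^{-U}$.*

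*Proof.* Put $\xi_l=(8/7)^lU$, and let $L\ge0$ be the least index with $\xi_L\ge(d+3)\log2$. Start from a pure layer of height $e^{-\xi_L}$. If $L=0$, no step is needed.

Otherwise, for $1\le l\le L$ we have $100\le\xi_{l-1}<(d+3)\log2$, which implies $\xi_l\le d$. Hence $N_l=\lceil8d/\xi_l\rceil$ satisfies $8\le N_l\le9d/\xi_l$. Moreover,

$$
dN_l|\log a|\le9d^2|\log a|/U\le U/16,\qquad N_l|\log a|\le9d\sqrt{|\log a|}/U\le1.
$$

So (17) holds for $(\xi_l,N_l)$. Apply Lemma 4.3 for $l=L,\dots,1$, letting the two factors exchange roles each time. The number of steps is

$$
\sum_{l=1}^L(dN_l+1)\le\sum_{l\ge1}10d^2/\xi_l=70d^2/U.\qquad∎
$$

**Proof of the lower bound in Theorem 2.2.** Take $\varepsilon_0=e^{-102}$.

A chain that ends in a pure layer of height at most $e^{-100}$ can be continued up to stage $T-1$ by pure layers with $\delta_{t+1}=\min\{a\delta_t,e^{-100}\}$. These steps are legal, because $\delta_{t+1}\le a\delta_t$ and consecutive heights differ by a factor of at most $2$.

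If some height in the chain exceeds $4\varepsilon$, Lemma 4.2 shows that none of $x^0,\dots,x^{K-1}$ is $\varepsilon$-optimal. Then $K^\star\ge2^d$. We use three chains.

(i) Let $U=\Lambda-2\ge100$ and $d=\lfloor U\rfloor$. Then $4\varepsilon<e^{-U}\le1/(8K)$, so a pure layer of height $e^{-U}$ can serve as the first layer.

(ii) Suppose $a\le1$. Apply Lemma 4.4 with $U=\Lambda-2$ and

$$
d=\Big\lfloor\tfrac1{12}\min\Big\{\sqrt{(T-2)U},\ U/\sqrt{\log(1/a)}\Big\}\Big\rfloor,
$$

where the second entry is $+\infty$ if $a=1$. The chain has at most $T-2$ steps and reaches height $e^{-U}>4\varepsilon$. The resulting bound for $a=1$ also holds for $a>1$, since $K^\star$ is nondecreasing in $a$.

(iii) Suppose $a>1$. Apply Lemma 4.4 with

$$
U=100+\tfrac12(T-2)\log a,\qquad d=\Big\lfloor\tfrac1{24}(T-2)\sqrt{\log a}\Big\rfloor.
$$

The chain has at most $(T-2)/2$ steps. At least $(T-2)/2$ continuation steps remain, and they raise the height to $e^{-100}>4\varepsilon$.

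Since $\Lambda\ge102$, the largest of the applicable values of $d$ is at least an absolute constant times $\Phi$. ∎

### 4.2 The penalty method

In the next instance, the intercepts of the cuts rise slowly, but fast enough that the newest cut determines every subproblem solution. DDP then follows a fixed-point iteration whose contraction factor is very close to one.

**Proof of Theorem 2.3(b).** **The instance.** Let $\mu=\varepsilon/(2T)$ and $g^2=\rho/(4\mu)=\kappa/16\ge8$, with $g>0$. Put $K_0=2g^{2(T-1)}\log(1/\varepsilon)$ and

$$
\tau=\big(1+g^{-2(T-1)}\big)^{-1/2}.
$$

Define $h_0=0$ and $h_t=gh_{t-1}+\zeta g^{1-t}$, where $\zeta>0$ is chosen so that $h_{T-1}=1$. Set $\nu_t=2\tau\zeta g^{1-t}$ and $\eta=\nu_{T-1}/(2g^2)$.

Summing a geometric series gives $\zeta g^{t-1}\le h_t\le\frac87\zeta g^{t-1}$ for $t\ge1$. Hence $\zeta\le g^{2-T}$, $\eta\le g^{-2}$, and

$$
\nu_th_t\le3\zeta^2\le3g^2(\tau^{-2}-1).\tag{18}
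$$

Take $n\ge K_0+3$, and let each $X_t$ be the nonnegative part of the unit ball of $\mathbb R^n$. Let $S$ be the cyclic shift with $Se_k=e_{k-1}$. With $x_0=0$, impose the constraints

$$
\frac{x_t}{2g}-x_{t-1}=0\ \ (t<T),\qquad\frac{x_T}{2g}+(I-\eta S)x_{T-1}=0,\qquad\frac{(I+\eta S)x_{T-1}}{\sqrt2}=0.
$$

Start at $x_t^0=h_te_0$ for $t<T$ and $x_T^0=0$, and let $E_t(u)=\mu\langle x_t^0,u\rangle$. The stated bounds on the data hold. The costs are nonnegative on $X_t$ and the origin is feasible, so $p^\star=0$ is an optimal multiplier.

Dividing (10) by $\mu$ and dropping constants does not change the trial points. The stage costs become

$$
F_t(u,z)=\|u-gz\|^2+g^2\|z\|^2\qquad(t<T),
$$

$$
F_T(u,z)=\tfrac12\|u\|^2+\tfrac12\|u+2g(I-\eta S)z\|^2+g^2\|(I+\eta S)z\|^2.
$$

**The trajectory.** We claim that, for $0\le k\le n-2$ and $1\le t<T$,

$$
x_t^k=\tau^kh_te_k,\qquad\ell_t^{k+1}(u)=\tau^k\big(\sigma_tu(k)-\nu_tu(k+1)\big)-\tau^{2k}\gamma_t,\tag{19}
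$$

where $\sigma_t\ge4g^2h_t$ and $\gamma_t\ge3g^2$ do not depend on $k$.

Suppose that the cuts at stage $t$ have this form up to $\ell_t^{k+1}$. Consider the segment $J=\{ve_{k+1}:0\le v\le\tau^kh_t\}\subset X_t$. On $J$, inequality (18) gives

$$
\ell_t^{k+1}\ge-\tau^{2k}(\nu_th_t+\gamma_t)\ge-\tau^{2k-2}\gamma_t\ge-\tau^{2j}\gamma_t=\ell_t^{j+1},\qquad j<k.
$$

So $\Gamma_t^{k+1}=\ell_t^{k+1}$ on $J$. The minimizer of $F_t(\cdot,z)+\ell_t^{k+1}$ over the orthant is the coordinatewise positive part

$$
\big(gz-\tfrac12\nabla\ell_t^{k+1}\big)_+.\tag{20}
$$

Whenever this point lies in $J$, it also solves the subproblem with model $\Gamma_t^{k+1}$.

We now prove (19) by induction on $k$. Assume the formula for $x^k$ and for all earlier cuts. Gradients of value functions are computed with Lemma A.1.

At stage $T$, with $z=\tau^ke_k$, the minimizer is $\tau^kg\eta\,e_{k-1}$. The value and the gradient in $z$ are

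$$
\tau^{2k}g^2(3+2\eta^2)\qquad\text{and}\qquad2\tau^kg^2\big((3+2\eta^2)e_k-\eta e_{k+1}\big).
$$

This gives the cut in (19) for $t=T-1$, with $\sigma_{T-1}=2\gamma_{T-1}=2g^2(3+2\eta^2)$.

For $t=T-1,\dots,2$, the backward pass has $z=\tau^kh_{t-1}e_k$. Since $\sigma_t\ge2gh_{t-1}$, the point (20) is $\frac12\tau^k\nu_te_{k+1}$, which lies in $J$. The value and the gradient in $z$ are

$$
\tau^{2k}\big(2g^2h_{t-1}^2-\tfrac14\nu_t^2-\gamma_t\big)\qquad\text{and}\qquad\tau^k\big(4g^2h_{t-1}e_k-g\nu_te_{k+1}\big).
$$

Since $g\nu_t=\nu_{t-1}$, this gives the cut at stage $t-1$, with

$$
\sigma_{t-1}=4g^2h_{t-1},\qquad\gamma_{t-1}=\gamma_t+\tfrac14\nu_t^2+2g^2h_{t-1}^2.
$$

In the next forward pass, stage $t$ has $z=\tau^{k+1}h_{t-1}e_{k+1}$. The point (20) is then

$$
\big(\tau^{k+1}gh_{t-1}+\tfrac12\tau^k\nu_t\big)e_{k+1}=\tau^{k+1}h_te_{k+1}\in J.
$$

This completes the induction.

**The iteration count.** At $x^k$, coordinate $k$ of $x_T/(2g)+(I-\eta S)x_{T-1}$ is at least

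$$
\tau^k\ge\exp\big(-\tfrac12kg^{-2(T-1)}\big).
$$

This exceeds $\varepsilon$ for $k<K_0$. No such $x^k$ is an $\varepsilon$-solution of (1), so the method cannot stop before iteration $K_0$.

The proof used only that the models are convex and satisfy $\ell_t^k\le\Gamma_t^k\le\max_{j\le k}\ell_t^j$. The two-cut models of [1] have this property, because their aggregate cut is a convex combination of earlier cuts. ∎

## 5 Conclusion

Under quadratic coupling, the dimension-free complexity of multi-cut DDP is far below the doubly exponential bounds (3) and (4). For the class (5), with $1/2\le a\le2$ and small $\varepsilon\le1/T$, its logarithm has the order (6). For the penalty method with a fixed horizon, the exponent of $1/\varepsilon$ is exactly $2(T-1)$.

Three questions remain open here. First, the lower bound in Theorem 2.2 uses nonsmooth costs $q_t$, and the worst case for lossless dynamics may be smaller when these costs are smooth or absent. Second, our hard instances have dimension comparable to the iteration count, and we do not know how far the dimension can be reduced. Third, our upper bounds rely on increasing models, so they do not settle the complexity of the two-cut method on either class.

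## Appendix A. A technical lemma

**Lemma A.1.** *Let $Y$ be nonempty, convex and compact. Let $F(u,z)$ be finite and jointly convex, and suppose that $F(u,\cdot)$ has an $L$-Lipschitz gradient for every $u\in Y$. Then $W(z)=\min_{u\in Y}F(u,z)$ is convex and differentiable. If $\hat u$ attains the minimum at $z$, then $\nabla W(z)=\nabla_zF(\hat u,z)$ and*

$$
W(y)\le W(z)+\langle\nabla W(z),y-z\rangle+\tfrac L2\|y-z\|^2\qquad\text{for all }y.
$$

*Proof.* Partial minimization preserves convexity. Put $s=\nabla_zF(\hat u,z)$. Then

$$
W(y)\le F(\hat u,y)\le W(z)+\langle s,y-z\rangle+\tfrac L2\|y-z\|^2.
$$

Any $s'\in\partial W(z)$ thus satisfies $\langle s'-s,y-z\rangle\le\frac L2\|y-z\|^2$ for all $y$, which forces $s'=s$. A finite convex function with a unique subgradient at $z$ is differentiable there. ∎
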